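\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{Robust Likelihoods for Finite Models:\\ The Worst-Case Efficiency/Robustness Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber's censored likelihood ratio is the optimal robust test between two distributions, but it must be rebuilt for each pair. This article asks how closely a single additive criterion, such as the Lq-likelihood, can match all of these tests at once. For any model with $M$ distributions, any sample size $n$, any contamination ratio $\eps\ge1/n$, and any $q\in[1/2,1)$, we show that one criterion, tuned to these quantities, matches them up to a factor $A=O(1/(1-q))$ in sample size and a factor $K=O(A(Mn)^{1-q}\log M)$ in contamination. Its likelihood-ratio-type test has an explicit finite-sample critical value. The trade-off is sharp in the worst case over models: for $n\le M$ and $C\log^4M\le K\le M$, the smallest possible $A$ is of order $\log M/\log K$. A loss also occurs for two-component normal mixtures in $\mathbb{R}^d$. When $\sqrt d$ is large compared with $\log n$, any bounded criterion that withstands one outlier needs at least of order $n\sqrt d/\log(nd)$ observations for some pair that Huber's test separates with $n$ observations and contamination ratio $n^{-1/2}$.
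\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
The log-likelihood is one function of the parameter, additive over the observations, whose differences give the best test between every two parameter values. Gross errors destroy this property. Under the gross error model $H=(1-\eps)P_\theta+\eps G$, the minimax test between two parameter values is the censored likelihood ratio test (HLRT) of \citet{Huber1965}. Censored log-ratios are in general not the differences of any one function, so they leave nothing to maximize or to profile.

\citet{Qin2017} sought a smooth substitute for the HLRT. They replaced the logarithm by $L_q(u)=(u^{1-q}-1)/(1-q)$, following \citet{Ferrari2010}, and obtained the Lq-likelihood-ratio-type test (LqRT), in which $q$ trades efficiency against robustness. They also asked how to obtain a valid critical value when the contamination is unknown. Their proposal raises a general question. How much efficiency and robustness must be given up, relative to the HLRT, in order to keep a single additive criterion?

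We answer this question, up to constants and over a wide range, for the worst model with $M$ distributions. Suppose that the criterion may use $A$ times as many observations as the HLRT, and need only tolerate $1/K$ times as much contamination. For sample sizes $n\le M$ and for $C\log^4M\le K\le M$, the best achievable trade-off is
\[
A\log K\asymp\log M .
\]
Thus a polylogarithmic loss of robustness costs a factor $\log M/\log\log M$ in sample size, whereas a constant loss of efficiency costs a power of $M$ in robustness. The upper bound averages $f^{1-q}$ along a random walk on the parameter space, and the choice of $q$ traces out the curve. The lower bound applies to every additive criterion.

Earlier work follows two lines. The first keeps additivity. It includes the likelihood-ratio-type tests of \citet{Heritier1994}, the density power divergence of \citet{Basu1998}, and the scoring rules of \citet{Dawid2016}. Its guarantees are mostly asymptotic and concern regular models. \citet{He1993} showed that locally linear estimators are not bias-minimax in higher dimensions. The second line obtains finite-sample guarantees in general models by comparing parameter values in pairs \citep{LeCam1973,Birge1983,Chen2016,Baraud2017}, and gives up additivity. \citet{Vallinayagam2026} study the sample complexity of a single robust comparison.

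The closest general guarantee for an additive criterion that we know from the literature is that of \citet{Gopi2020}, obtained for private hypothesis selection. Their flattened log-likelihood distinguishes distributions at total variation distance $\delta$ under contamination of order $\delta^2/\log M$. The HLRT tolerates order $\delta$, and Theorem \ref{thm:main} closes this polynomial gap. Two of our tools come from other areas. The entropy bound for random walk kernels, and its use to control a potential, adapt the approach of \citet{Gurel2026} to the localization of electrical flows \citep{Schild2018}. The functional that we maximize is that of \citet{Donsker1975}.

We write $P\varphi$ and $\sd_P(\varphi)$ for the mean and standard deviation of a function $\varphi$ under $P$, and $\osc(\varphi)=\sup\varphi-\inf\varphi$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

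Section \ref{sec:prelim} gives the definitions. Section \ref{sec:test} presents the test, its critical value, and the lower bounds. Section \ref{sec:q} derives the trade-off from the selection of $q$. Section \ref{sec:conclusion} concludes, and Section \ref{sec:appendix} contains the proofs.

\section{PRELIMINARY CONCEPTS}\label{sec:prelim}
\subsection{Pseudo-Likelihoods}
Let $\{P_\theta:\theta\in\Theta\}$ be a model on an arbitrary measurable space.

\begin{mydef}
A pseudo-likelihood is a family $\ell=(\ell_\theta)_{\theta\in\Theta}$ of real measurable functions of one observation. For a sample ${\bf x}=(x_1,\dots,x_N)$, put $\mathcal{L}(\theta)=\sum_s\ell_\theta(x_s)$. The likelihood-ratio-type statistic for $H_0:\theta\in\Theta_0$ is
\[
D({\bf x})=2\sup_{\theta\in\Theta}\mathcal{L}(\theta)-2\sup_{\theta\in\Theta_0}\mathcal{L}(\theta).
\]
\end{mydef}
The LqRT is the case $\ell_\theta(x)=L_q(p_\theta(x))-b(\theta)$, where $p_\theta$ is the density and $b$ is a bias correction.

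\subsection{Separability and Contamination}
Our benchmark is the best test designed for one given pair, that is, the HLRT. Let $\mathcal{N}_\eps(\theta)$ be the set of all distributions $(1-\eps)P_\theta+\eps G$.

\begin{mydef}
The pair $(\theta,\theta')$ is $(n,\eps)$-separable if some test based on $n$ i.i.d.\ observations has error probability at most $1/3$ under every distribution in $\mathcal{N}_\eps(\theta)$ and every distribution in $\mathcal{N}_\eps(\theta')$.
\end{mydef}

Our own test is allowed to face a stronger form of contamination.

\begin{mydef}
An $\eps'$-corrupted sample from $P_\theta$ is obtained from $N$ i.i.d.\ observations by replacing at most $\eps'N$ of them. The replacements may depend on the whole sample.
\end{mydef}

\section{ROBUST LIKELIHOOD-RATIO-TYPE TEST}\label{sec:test}
\subsection{Test Statistic}
We use the statistic $D$ with the pseudo-likelihood given by the following theorem.

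\begin{mythm}\label{thm:main}
Let $|\Theta|=M\ge2$, $n\ge2$, $\eps\in[1/n,1)$, and $q\in[1/2,1)$. Put
\[
A=\frac{5400}{1-q},\qquad K=150\,A\,(Mn)^{1-q}\log(2M).
\]
There is a bounded pseudo-likelihood $\ell$, depending on the model and on $(n,\eps,q)$, such that
\begin{equation}\label{eq:main}
\log P_\theta\,e^{\ell_{\theta'}-\ell_\theta}+\frac{\eps}{K}\osc(\ell_\theta-\ell_{\theta'})\le
\begin{cases}
-2/(An)&\text{if $(\theta,\theta')$ is $(n,\eps)$-separable},\\
\phantom{-}1/(An)&\text{otherwise}.
\end{cases}
\end{equation}
\end{mythm}

{\it Remark:} No regularity conditions are imposed. The first term in \eqref{eq:main} is a Chernoff exponent, and the second bounds the effect of the outliers. Taking $1-q$ of order $1/\log(Mn)$ gives $A=O(\log(Mn))$ and $K=O(\log^2(Mn))$. We have not optimized the constants.

{\it Remark:} The proof uses convex duality and does not give $\ell$ in closed form. On a finite sample space $\mathcal{X}$, finding $\ell$ is a convex feasibility problem with $M|\mathcal{X}|$ unknowns and the $M^2$ constraints \eqref{eq:main}.

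\subsection{Error Probabilities and Critical Values}
\begin{mythm}\label{thm:test}
Let $\ell$ be as in Theorem \ref{thm:main}. Let ${\bf x}$ be an $(\eps/K)$-corrupted sample of any size $N$ from $P_\theta$, and put $t=N/(An)$. Separability refers to $(n,\eps)$.
\begin{enumerate}
\item[(a)] If $(\theta,\theta')$ is separable, then $\mathcal{L}(\theta')\ge\mathcal{L}(\theta)$ with probability at most $e^{-2t}$.
\item[(b)] The test that rejects when $D({\bf x})>2t+2\log(M/\alpha)$ has level $\alpha$. If $\theta$ is separable from every element of $\Theta_0$, its power is at least $1-M^2e^{-t}/\alpha$.
\item[(c)] With probability at least $1-Me^{-2t}$, no maximizer $\hat\theta$ of $\mathcal{L}$ is separable from $\theta$.
\end{enumerate}
\end{mythm}

{\it Remark:} The critical value in (b) needs an upper bound on the amount of contamination, but no knowledge of its distribution.

{\it Remark:} Part (c) applies to all loss functions at once. For any metric on $\Theta$, let $\varrho$ be the largest distance between two nonseparable points. Then $\hat\theta$ is within $\varrho$ of $\theta$ with the stated probability. In contrast, no estimator based on $n$ observations from $\mathcal{N}_\eps(\theta)$ can always have error below $\varrho/2$ with probability $2/3$, since it would separate the extremal pair.

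\subsection{Limits on Efficiency}
For the lower bounds we ask little of the pseudo-likelihood. It must withstand only one outlier, and each pair may have its own critical value.

\begin{mydef}\label{def:pass}
Let $\Delta=\ell_a-\ell_b$ for $a,b\in\Theta$. We say that $\ell$ passes $(a,b)$ with $N$ observations if there is a critical value $z$ such that, for every point $x$, the sum $\Delta(x)+\sum_{s=1}^N\Delta(X_s)$ exceeds $z$ with probability at least $0.95$ under $P_a$ and at most $0.05$ under $P_b$.
\end{mydef}

\begin{mythm}\label{thm:lower}
Let $M\ge C$, let $k$ be an integer with $1\le k\le M^c$, and let $n\ge Ck^2$. There is a model with at most $M$ distributions with the following property. If a pseudo-likelihood passes every $(n,k/n)$-separable pair with at most $N$ observations, then
\[
N\ge c\,n\,\frac{\log M}{\log(k\log M)} .
\]
\end{mythm}

The same obstruction is present in a standard model.

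\begin{mythm}\label{thm:normal}
Consider the mixtures $\gamma N(\mu_1,{\bf I}_d)+(1-\gamma)N(\mu_2,{\bf I}_d)$ with $\gamma\in[0,1]$ and $\mu_1,\mu_2\in\mathbb{R}^d$. Let $n\ge C$ and $\sqrt d\ge C\log(nd)$. Let $\ell$ be a pseudo-likelihood for which $\sup_x|\ell_{\gamma,\mu_1,\mu_2}(x)|$ grows at most polynomially in the means, for each $\gamma$. If $\ell$ passes every $(n,n^{-1/2})$-separable pair with at most $N$ observations, then
\[
N\ge c\,n\,\frac{\sqrt d}{\log(nd)} .
\]
\end{mythm}

{\it Remark:} The growth condition holds for the Lq-likelihood with any $0<q<1$, which is bounded in this model. In Theorem \ref{thm:normal} the HLRT faces about $\sqrt n$ outliers and the pseudo-likelihood faces one. Without that one outlier, the ordinary likelihood would need only $O(n)$ observations.

\section{SELECTION OF $q$}\label{sec:q}
\begin{mydef}
Let $A^*(M,K)$ be the infimum of all $A\ge1$ with the following property. For every model with at most $M$ distributions, every $2\le n\le M$, and every $\eps\in[1/n,1)$, there is a pseudo-likelihood such that
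\[
\Pr\{\mathcal{L}(\theta')\ge\mathcal{L}(\theta)\}\le e^{-N/(An)}
\]
for every $(n,\eps)$-separable pair $(\theta,\theta')$, every $N$, and every $(\eps/K)$-corrupted sample of size $N$ from $P_\theta$.
\end{mydef}

\begin{mythm}\label{thm:tradeoff}
For $M\ge2$ and $C\log^4M\le K\le M$,
\[
c\,\frac{\log M}{\log K}\le A^*(M,K)\le C\,\frac{\log M}{\log K}.
\]
The upper bound is attained by Theorem \ref{thm:main} with $q=1-\log K/(4\log M)$.
\end{mythm}

Our pseudo-likelihood is less convenient than the Lq-likelihood in two respects. The function $\ell_\theta$ depends on the whole model, and the tuning depends on $n$. Neither dependence can be removed. Call $\ell$ \emph{consistent at $\eps$} for $(a,b)$ if comparing $\mathcal{L}(a)-\mathcal{L}(b)$ with suitable critical values, and deciding for $a$ when it is large, gives error probabilities that tend to zero under every distribution in $\mathcal{N}_\eps(a)$ and $\mathcal{N}_\eps(b)$.

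\begin{mythm}\label{thm:needed}
\begin{enumerate}
\item[(a)] For each integer $m\ge2$ there is a model with at most $2m^3$ distributions with the following property. For every pseudo-likelihood of the form $\ell_\theta(x)=F(x,p_\theta(x))-b(\theta)$, there is a $(Cm^2,1/(10m))$-separable pair for which $\ell$ is not consistent at $1/m^2$.
\item[(b)] Let $K\ge1$ be an integer, $0<\eps\le1/(100K^2)$, and $n=\lceil C/(K\eps)\rceil$. There are distributions $P_0,\dots,P_{6K}$ on three points such that consecutive pairs are $(n',K\eps)$-separable for large $n'$, and $(0,6K)$ is $(n,K\eps)$-separable. Any pseudo-likelihood that is consistent at $\eps$ for all consecutive pairs needs at least $cn^2/K^2$ observations to pass $(6K,0)$.
\end{enumerate}
\end{mythm}

{\it Remark:} Part (a) covers the unsmoothed Lq-likelihood for every $q$ and every dominating measure. In the worst case it loses a factor of order at least $M^{1/3}$ in contamination, however many observations it is given. Part (b) shows that tuning by $\eps$ alone, which suffices for the HLRT, can square the required sample size when $K$ is fixed.

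\section{CONCLUSION}\label{sec:conclusion}
In every finite model, one additive criterion can do the work of all pairwise censored likelihood ratio tests at a given $n$ and $\eps$, up to logarithmic factors. In the range of Theorem \ref{thm:tradeoff}, the worst-case exchange rate between efficiency and robustness is $A\log K\asymp\log M$, and it is set by the parameter $q$.

Several questions remain. We have not determined the trade-off for $K$ below $C\log^4M$, or whether the factor $n^{1-q}$ in Theorem \ref{thm:main} is needed when $n$ is much larger than any power of $M$. Particular models may allow much better trade-offs than the worst case. Explicit criteria with moderate constants would be needed for routine use.

\section{APPENDIX: PROOFS}\label{sec:appendix}
\subsection{Two Lemmas}
For nonnegative functions $p,p'$ and $\lambda\in(0,1]$, let $g$ be the ratio $(p-p')/(p+p')$ censored to $[-\lambda,\lambda]$, with $0/0=0$. Then
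\begin{equation}\label{eq:g}
g^2(p+p')\le g(p-p')=\min\Big\{\lambda|p-p'|,\frac{(p-p')^2}{p+p'}\Big\}.
\end{equation}
Write $\mathcal{C}_\lambda(p,p')$ for the integral of the right side.

\begin{mylem}\label{lem:sep}
If the densities $p,p'$ are $(n,\eps)$-separable and $\lambda=1/(n\eps)\le1$, then $\mathcal{C}_\lambda(p,p')\ge1/(9n)$.
\end{mylem}
\begin{proof}
Suppose that $\mathcal{C}_\lambda<1/(9n)$. Let $e$ and $e'$ be the positive and negative parts of $p-p'-(p+p')g$, with integrals $m$ and $m'$. They vanish where there is no censoring, so $m+m'\le\mathcal{C}_\lambda/\lambda<\eps$. With $\bar p=(p+p')/2$, the densities
\[
h=(1-\eps)(p+e')+[\eps-(1-\eps)m']\bar p,\qquad h'=(1-\eps)(p'+e)+[\eps-(1-\eps)m]\bar p
\]
lie in the two neighborhoods. They satisfy $h-h'=(1-\eps)(p+p')(g-\int\bar pg)$ and $h+h'\ge(1-\eps)(p+p')$. Hence
\[
\int(\sqrt h-\sqrt{h'})^2\le\int\frac{(h-h')^2}{h+h'}\le\int(p+p')g^2\le\mathcal{C}_\lambda .
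\]
The total variation distance between the $n$-fold products is therefore at most $\sqrt{n\mathcal{C}_\lambda}<1/3$. This contradicts separability.
\end{proof}

Next, let $w=(w_{ij})$ be a probability distribution on the ordered pairs of $\{1,\dots,M\}$. Assume that its two marginals are equal to $\pi$, with $\pi_i\ge1/(2M)$. Let $\E$ denote the average over $(i,j)\sim w$. For vectors $a,b\in\mathbb{R}^M$, put
\[
\nabla a=a_i-a_j,\qquad\langle a,b\rangle=\sum_i\pi_ia_ib_i,\qquad(La)_i=\frac1{\pi_i}\sum_jw_{ij}(a_j-a_i).
\]
Then $\E[a_i\nabla b]=\langle a,-Lb\rangle$. The operator $L$ generates a Markov chain with stationary law $\pi$, and its adjoint $L^*$ is obtained by reversing every pair. The resolvent $R_\tau=(I-\tau L)^{-1}$ and its adjoint $R_\tau^*$ are stochastic matrices that preserve $\pi$. Put $r_\tau(i,v)=R_\tau(i,v)/\pi_v$ and $\Lambda=\log(2M)$.

\begin{mylem}\label{lem:kernel}
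For all $v$ and $\tau>0$, both $\E|\nabla r_\tau(v,\cdot)|$ and $\E|\nabla r_\tau(\cdot,v)|$ are at most $2\min\{1,\sqrt{\Lambda/\tau}\}$.
\end{mylem}
\begin{proof}
Let $a={\bf 1}_{\{v\}}/\pi_v$ and $b=R^*_\tau a=r_\tau(v,\cdot)$. Then $0\le b\le2M$ and $\langle b,1\rangle=1$, so $\E|\nabla b|\le2$. The vector $b$ is positive on the communicating class of $v$ and zero elsewhere. Since the marginals of $w$ agree, no pair of positive weight joins two classes, and we may restrict all sums to this class. Using $\E\nabla b=0$ and $s\log(s/t)-s+t\ge(s-t)^2/(2(s+t))$, we get
\[
\frac12\,\E\frac{(\nabla b)^2}{b_i+b_j}\le\E[b_i\nabla\log b]=\langle-L^*b,\log b\rangle=\frac{\langle a-b,\log b\rangle}{\tau}\le\frac{\Lambda}{\tau}.
\]
The last step uses $\log b_v\le\Lambda$ and $\langle b,\log b\rangle\ge0$. The Cauchy--Schwarz inequality gives $\E|\nabla b|\le2\sqrt{\Lambda/\tau}$. Reversing every pair gives the bound for $r_\tau(\cdot,v)$.
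\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Write $\Theta=\{1,\dots,M\}$, $\beta=1-q$, and $\lambda=1/(n\eps)\in(1/n,1]$. Let $S$ be the set of separable ordered pairs. Let $p_i\le M$ be the density of $P_i$ with respect to $\nu=M^{-1}\sum_iP_i$, and put $f_i=p_i+\eta$ with $\eta=1/(180n)$. By considering separately the sets where $p_i+p_j\ge2\eta$ and where $p_i+p_j<2\eta$, and applying Lemma \ref{lem:sep}, we obtain
\begin{equation}\label{eq:floor}
\mathcal{C}_\lambda(f_i,f_j)\ge\tfrac12\mathcal{C}_\lambda(p_i,p_j)-\eta\ge\frac1{20n}\qquad\text{for }(i,j)\in S.
\end{equation}

\medskip\noindent{\it Step 1: Duality.} For bounded $\ell$, define the concave functions
\[
\Psi_{ij}(\ell)=-\log P_ie^{\ell_j-\ell_i}-\frac\eps K\osc(\ell_i-\ell_j)+\frac{1-3\cdot{\bf 1}_S(i,j)}{An}.
\]
We need an $\ell$ with all $\Psi_{ij}(\ell)>0$. If there is none, the convex set of vectors that lie coordinatewise below some $\Psi(\ell)$ misses the open positive orthant. By separation, there is a probability distribution $w^0$ on the pairs with
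\begin{equation}\label{eq:dual}
\sum_{ij}w^0_{ij}\Psi_{ij}(\ell)\le0\qquad\text{for all bounded }\ell .
\end{equation}
For constant functions $\ell_i$, the left side is $\sum w^0_{ij}(\ell_i-\ell_j)$ plus a constant. Thus the two marginals of $w^0$ agree. Put $w_{ij}=\frac12w^0_{ij}+\frac1{2M}{\bf 1}\{i=j\}$ and use the notation of Lemma \ref{lem:kernel}. We construct an $\ell$ that violates \eqref{eq:dual}.

In Steps 2 to 4 the point $x$ is fixed, so $f=(f_i(x))_i$ is a positive vector. Let $g_{ij}$ be the censored ratio of $f_i$ and $f_j$, and put
\[
\Phi=\E[g\nabla f],\qquad\G(a)=\E\Big[f_i\Big(1-\frac{a_j}{a_i}\Big)\Big]=\Big\langle\frac fa,-La\Big\rangle\quad\text{for }a>0 .
\]
By \eqref{eq:g}, $g\nabla f\ge0$ and $\E[g^2(f_i+f_j)]\le\Phi$. Set
\[
T=\frac1{\lambda^2\Lambda},\qquad y=\sqrt f,\qquad\chi=R_T^*y,\qquad W=\|y\|^2-\|\chi\|^2 .
\]

\medskip\noindent{\it Step 2: The smoothed Lq-likelihood.} Let $\psi=R_Tf^\beta$, so that $-L\psi=(f^\beta-\psi)/T$. We use $s-1\ge1-1/s$ and, since $\beta\le1/2$, the inequality $f_i^{1-\beta}f_v^\beta\le(1-2\beta)f_i+2\beta y_iy_v$. These give
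\begin{equation}\label{eq:psi}
T\G(\psi)=\Big\langle f,\frac{f^\beta}\psi-1\Big\rangle\ge\Big\langle f,1-\frac\psi{f^\beta}\Big\rangle\ge2\beta\langle y,y-\chi\rangle\ge\beta W .
\end{equation}

\medskip\noindent{\it Step 3: Restoring the information lost by smoothing.} Let $\delta=1/20$. Define the vector $z$ by $\langle a,z\rangle=\delta\,\E[g\nabla a]$ for all $a$, and let $u=TR_Tz$. By Lemma \ref{lem:kernel},
\begin{equation}\label{eq:Rz}
|(R_\tau z)_v|=\delta\,|\E[g\nabla r_\tau(v,\cdot)]|\le2\delta\lambda\min\{1,\sqrt{\Lambda/\tau}\}.
\end{equation}
In particular $|u|\le2\delta$, so $\omega=1+u$ lies in $[0.9,1.1]$. We claim that
\begin{equation}\label{eq:omega}
\G(\sqrt\omega)\ge\frac\Phi{60}-\frac WT .
\end{equation}
Put $s=\sqrt{\omega_j/\omega_i}$. We have $2(1-s)=(1-s^2)+(1-s)^2$, $-L\omega=z-u/T$, and $u/\omega\le u$. Therefore
\[
2\G(\sqrt\omega)\ge\delta\,\E[g\nabla(f/\omega)]-\frac{\langle f,u\rangle}T+\E[f_i(1-s)^2].
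\]
Now $\nabla(f/\omega)=[\nabla f-f_i(1-s^2)]/\omega_j$ and $(1+s)/\omega_j\le3$. Also $3\delta|g||1-s|\le(1-s)^2+\frac94\delta^2g^2$. It follows that
\begin{equation}\label{eq:half}
2\G(\sqrt\omega)\ge\Big(\frac\delta{1.1}-\frac94\delta^2\Big)\Phi-\frac{\langle f,u\rangle}T .
\end{equation}

To bound the last term, put $V_j=\pi_j^{-1}\sum_iw_{ij}(\chi_i-\chi_j)^2$. Then $L^*(\chi^2)=2\chi L^*\chi+V$. Since $\chi-TL^*\chi=y$, this gives
\[
f=(I-TL^*)(\chi^2)+\rho,\qquad\rho=(y-\chi)^2+TV\ge0 .
\]
Pairing with the constant vector shows that $W=\langle\rho,1\rangle=\|y-\chi\|^2+T\,\E(\nabla\chi)^2$. Pairing with $u/T=R_Tz$ gives
\[
\frac{\langle f,u\rangle}T=\delta\,\E[g(\chi_i+\chi_j)\nabla\chi]+\frac{\langle\rho,u\rangle}T
\le\E(\nabla\chi)^2+\frac{\delta^2}4\E[g^2(\chi_i+\chi_j)^2]+\frac{0.1W}T .
\]
We have $(\chi_i+\chi_j)^2/4\le f_i+f_j+(y_i-\chi_i)^2+(y_j-\chi_j)^2$ and $g^2\le\lambda^2\le1/T$. The right side is therefore at most $\delta^2\Phi+1.1W/T$. Since $\delta/1.1-3.25\,\delta^2>1/30$, inequality \eqref{eq:half} yields \eqref{eq:omega}.

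\medskip\noindent{\it Step 4: Combining the two parts.} Define
\[
\ell=\frac{\log\psi+\beta\log\sqrt\omega}{1+\beta}.
\]
The map $\ell\mapsto\G(e^\ell)$ is concave. When \eqref{eq:psi} and \eqref{eq:omega} are combined, the terms in $W$ cancel, and $\G(e^\ell)\ge\beta\Phi/90$. Jensen's inequality gives $\E e^{\ell_j-\ell_i}\ge1$, so replacing $f_i$ by $p_i=f_i-\eta$ does not decrease the average:
\[
\E[p_i(1-e^{\ell_j-\ell_i})]\ge\beta\Phi/90 .
\]
As a function of $x$, each $\ell_i$ is bounded and measurable. We integrate over $x$ and use $-\log s\ge1-s$ and \eqref{eq:floor}. The diagonal pairs contribute nothing, so
\begin{equation}\label{eq:gain}
-\sum_{ij}w^0_{ij}\log P_ie^{\ell_j-\ell_i}\ge\frac{\beta\,w^0(S)}{1800n}=\frac{3w^0(S)}{An}.
\end{equation}

\medskip\noindent{\it Step 5: Oscillation.} The kernel $r_\tau$ does not depend on $x$. The ratio of any two values of $f^\beta$ is at most $B=(181Mn)^\beta\le14(Mn)^\beta$. Hence $|\nabla\log\psi|\le B\sum_v\pi_v|\nabla r_T(\cdot,v)|$ for all $x$, and Lemma \ref{lem:kernel} gives
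\[
\E\sup_x|\nabla\log\psi|\le2B\sqrt{\Lambda/T}=2B\lambda\Lambda .
\]
Since $\frac d{d\tau}(\tau R_\tau)=R_\tau^2$, we have
\[
\nabla u=\int_0^T\sum_v\pi_v\,\nabla r_\tau(\cdot,v)\,(R_\tau z)_v\,d\tau .
\]
By \eqref{eq:Rz}, Lemma \ref{lem:kernel}, and $T\le n^2$,
\[
\E\sup_x|\nabla u|\le4\delta\lambda\int_0^T\min\{1,\Lambda/\tau\}\,d\tau\le\frac{\lambda\Lambda}5(1+2\log n).
\]
Moreover $|\nabla\log\sqrt\omega|\le|\nabla u|$ and $\beta(1+2\log n)\le2.5B$. Thus $\E\sup_x|\nabla\ell|\le2.5B\lambda\Lambda$, and
\[
\frac\eps K\sum_{ij}w^0_{ij}\osc(\ell_i-\ell_j)\le\frac{10B\lambda\eps\Lambda}K\le\frac{140}{150}\cdot\frac1{An}.
\]
Together with \eqref{eq:gain}, this contradicts \eqref{eq:dual}. \qed

\subsection{Proof of Theorem \ref{thm:test}}
The replacements change $\mathcal{L}(\theta')-\mathcal{L}(\theta)$ by at most $(\eps N/K)\osc(\ell_\theta-\ell_{\theta'})$. By \eqref{eq:main}, the expectation of $\exp\{\mathcal{L}(\theta')-\mathcal{L}(\theta)\}$ is at most $e^t$ for every $\theta'$, and at most $e^{-2t}$ if the pair is separable. Markov's inequality gives (a), and a union bound gives (c).

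If $\theta\in\Theta_0$, then $D/2\le\max_{\theta'}\{\mathcal{L}(\theta')-\mathcal{L}(\theta)\}$. This exceeds $t+\log(M/\alpha)$ with probability at most $\alpha$. If $\theta$ is separable from all of $\Theta_0$, acceptance requires $\mathcal{L}(\theta')-\mathcal{L}(\theta)\ge-t-\log(M/\alpha)$ for some $\theta'\in\Theta_0$. Each of these events has probability at most $Me^{-t}/\alpha$. \qed

\subsection{An Obstruction in Two-Component Mixtures}
\begin{mylem}\label{lem:pass}
If $\ell$ passes $(a,b)$ with at most $N$ observations, then $\Delta=\ell_a-\ell_b$ is bounded and nonconstant, and
\[
200\,(P_a-P_b)\Delta\ge Z(a,b):=\frac{\osc(\Delta)}N+\frac{\sd_{P_a}(\Delta)+\sd_{P_b}(\Delta)}{\sqrt N}.
\]
\end{mylem}
\begin{proof}
Since $Z$ decreases in $N$, we may assume that exactly $N$ observations are used. Boundedness and nonconstancy are immediate from Definition \ref{def:pass}. Normalize so that $\osc(\Delta)=1$.

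Let $Y$ be a sum of independent centered variables bounded by $1$, with variance $\sigma^2$. We claim that $\Pr(Y\le0.49-\sigma/200)>0.05$. If $\sigma\le2$, Cantelli's inequality gives $\Pr(Y\ge0.48)\le4/(4+0.48^2)<0.95$. If $\sigma>2$, then $\mathrm{E}Y^4\le3.25\sigma^4$, and H\"older's inequality gives $\mathrm{E}Y_-=\frac12\mathrm{E}|Y|\ge0.277\sigma$. The Cauchy--Schwarz inequality then gives $\Pr(Y\le-\sigma/200)\ge0.272^2>0.05$.

Apply the claim to the centered sum under $P_a$, and to its negative under $P_b$. For all $x$ and $x'$ we obtain
\[
NP_a\Delta+0.49-\frac{\sqrt N\sd_{P_a}(\Delta)}{200}+\Delta(x)>z\ge NP_b\Delta-0.49+\frac{\sqrt N\sd_{P_b}(\Delta)}{200}+\Delta(x').
\]
Now let $\Delta(x')-\Delta(x)$ tend to $1$.
\end{proof}

Let $(\theta,\theta')$ be an exchangeable pair with values in a countable set $\Omega$. For $j=1,2$, let $(Q^j_\theta)_{\theta\in\Omega}$ be distributions such that the signed measures $B^j_\theta=Q^j_\theta-\mathrm{E}[Q^j_{\theta'}\mid\theta]$ satisfy
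\begin{equation}\label{eq:harm}
|B^j_\theta\varphi|\le\xi\,\sd_{Q^j_\theta}(\varphi)\qquad\text{for all $\theta$ and all bounded }\varphi .
\end{equation}
Let $N'=c_1/(\xi\log(1/\xi))$, where $c_1$ is a small absolute constant, and assume that $\xi$ is so small that $N'\ge2$. Put $J=\lceil1300\sqrt{N'}\rceil$ and $\gamma_m=\sin^2(\pi m/(2J))$ for $0\le m\le J$. For $\Gamma\in(0,1]$ and a fixed distribution $P_*$, consider the mixtures
\[
P_{m,\boldsymbol\theta}=(1-\Gamma)P_*+\Gamma\big[\gamma_mQ^1_{\theta_1}+(1-\gamma_m)Q^2_{\theta_2}\big],\qquad\boldsymbol\theta=(\theta_1,\theta_2).
\]
When $m=0$ we identify the parameters that differ only in $\theta_1$, by fixing one representative. We do the same for $\theta_2$ when $m=J$. Call $(m,\boldsymbol\theta)$ and $(m',\boldsymbol\theta')$ \emph{adjacent} if $|m-m'|\le1$ and both $(\theta_j,\theta_j')$ lie in the support of the exchangeable pair. Their mixing weights differ by at most $h=\pi/(2J)\le1/(800\sqrt{N'})$.

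\begin{mylem}\label{lem:mix}
Let $(\theta_1,\theta_1')$ and $(\theta_2,\theta_2')$ be independent copies of the exchangeable pair. If $\mathrm{E}\sup_x|\ell_{m,\boldsymbol\theta}(x)|<\infty$ for every $m$, then $\ell$ cannot pass all adjacent pairs with at most $N=N'/\Gamma$ observations.
\end{mylem}
\begin{proof}
Suppose that it does. Put $b_j(m)=\mathrm{E}[B^j_{\theta_j}\ell_{m,\boldsymbol\theta}]$ and $b^*=\max_{j,m}|b_j(m)|<\infty$.

Take $a=(m,\boldsymbol\theta)$ and $b=(m',\boldsymbol\theta')$ with $|m-m'|\le1$, and write $\gamma=\gamma_m$ and $\gamma'=\gamma_{m'}$. Then
\[
P_a-P_b=\Gamma\gamma(Q^1_{\theta_1}-Q^1_{\theta_1'})+\Gamma(1-\gamma)(Q^2_{\theta_2}-Q^2_{\theta_2'})+\Gamma(\gamma-\gamma')(Q^1_{\theta_1'}-Q^2_{\theta_2'}).
\]
Taylor's formula gives $|\gamma-\gamma'|\le2h\sqrt{\gamma'(1-\gamma')}+h^2$. The variance of $\Delta$ under $P_b$ is at least $\Gamma\gamma'(1-\gamma')[(Q^1_{\theta_1'}-Q^2_{\theta_2'})\Delta]^2$. So the last term, applied to $\Delta$, is at most
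\[
2h\sqrt\Gamma\sd_{P_b}(\Delta)+h^2\Gamma\osc(\Delta)\le Z(a,b)/400 .
\]
By exchangeability, $\mathrm{E}[(Q^j_{\theta_j}-Q^j_{\theta_j'})\Delta]=b_j(m)+b_j(m')$. Lemma \ref{lem:pass} now gives
\begin{equation}\label{eq:Z}
0<\mathrm{E}Z(a,b)\le800\,\Gamma b^* .
\end{equation}

Since $\ell_{0,\boldsymbol\theta}$ does not depend on $\theta_1$ and $\mathrm{E}B^1_{\theta_1}=0$, we have $b_1(0)=0$. Furthermore,
\[
b_1(m+1)-b_1(m)=\mathrm{E}B^1_{\theta_1}(\ell_{m+1,\boldsymbol\theta}-\ell_{m,\boldsymbol\theta'})-\mathrm{E}B^1_{\theta_1}(\ell_{m,\boldsymbol\theta}-\ell_{m,\boldsymbol\theta'}).
\]
Both differences belong to adjacent pairs. For each of them, the standard deviation under $Q^1_{\theta_1}$ is at most $\osc(\Delta)\le NZ$. For $m\ge1$ it is also at most $\sd_{P_a}(\Delta)/\sqrt{\Gamma\gamma_m}\le Z\sqrt{N/\Gamma}\,J/m$. By \eqref{eq:harm} and \eqref{eq:Z},
\[
|b_1(m+1)-b_1(m)|\le\frac{C\xi N'b^*}{m+1}.
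\]
Summing gives $|b_1(m)|\le C\xi N'(\log N')\,b^*$. The same bound holds for $b_2$, starting from $b_2(J)=0$. For small $c_1$ we conclude that $b^*\le b^*/2$. Thus $b^*=0$, contrary to \eqref{eq:Z}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $d=\lfloor\frac14\log_2M\rfloor$. Let $\Omega$ be the graph obtained from the cube $\{\pm1\}^d$ by replacing every edge with a path of $k$ edges. Let $(\theta,\theta')$ be a uniformly chosen oriented edge, and let $U$ be the transition matrix of the simple random walk. Define
\[
Q_\theta=\int_0^1\zeta(s)\,e^{sdk^2(U-I)}(\theta,\cdot)\,ds,\qquad\zeta(s)=2\sin^2(\pi s).
\]
Place $Q^1$ and $Q^2$ on two disjoint copies of $\Omega$, and let $P_*$ be a point mass outside both. Integration by parts gives
\[
B_\theta=\frac1{dk^2}\int_0^1\zeta'(s)\,e^{sdk^2(U-I)}(\theta,\cdot)\,ds .
\]
Since $\int(\zeta')^2/\zeta=4\pi^2$, the Cauchy--Schwarz inequality gives \eqref{eq:harm} with $\xi=2\pi/(dk^2)$. Thus $N'\asymp dk^2/\log(dk)$. The assumptions $M\ge C$ and $k\le M^c$ ensure that $N'\ge4k^2$. They also ensure that the number of mixtures, which is at most $(J+1)(dk2^d)^2$, does not exceed $M$. Set $\Gamma=C_0k^2/n\le1$, where $C_0$ is a large constant.

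We check that adjacent pairs are $(n,k/n)$-separable. Let $k\kappa=\arccos(1-2/d)\le\pi/2$. Let $\varphi$ be a coordinate function of the cube. Extend it to the $r$th vertex of the path from a corner $v$ to a corner $v'$ by
\[
\frac{\varphi(v)\sin((k-r)\kappa)+\varphi(v')\sin(r\kappa)}{\sin(k\kappa)}.
\]
Then $U\varphi=(\cos\kappa)\varphi$. At the corners, this holds because $\varphi(v')$ averages to $\cos(k\kappa)\varphi(v)$ over the neighbors $v'$ in the cube. Also $|\varphi|\le\sqrt2$, and $\varphi$ changes by at least $1/k$ along each edge of a path in its own direction. Since $dk^2(1-\cos\kappa)\le5$, for every edge $(\theta,\theta')$ there is such a function, up to sign, with $(Q_\theta-Q_{\theta'})\varphi\ge e^{-5}/k$.

For an adjacent pair $(a,b)$, use this function on the copy of $\Omega$ that has the larger weight under $P_a$, and zero elsewhere. Then
\[
(P_a-P_b)\varphi\ge\Gamma\Big(\frac{e^{-5}}{2k}-\sqrt2\,h\Big)\ge\frac{c\Gamma}k=\frac{cC_0k}n .
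\]
Contamination with ratio $k/n$ changes each mean by at most $3k/n$ and leaves each variance below $4\Gamma$. By Chebyshev's inequality, thresholding the sample mean of $\varphi$ gives errors at most $C/C_0\le1/3$.

Suppose that $\ell$ passes all these pairs. The adjacency graph is finite. It is also connected, because every parameter is joined by a path to the level $m=0$, and that level is connected. After subtracting one $\ell_a$ from all the others, every function is therefore bounded. Lemma \ref{lem:mix} gives $N>N'/\Gamma\ge cnd/\log(dk)$. \qed

\subsection{Proof of Theorem \ref{thm:normal}}
Let $\delta=C_0/\sqrt n\le1$, $\Omega=\delta\mathbb{Z}^{d-1}$, and $\Gamma=1$. Let $Q^1_\theta$ and $Q^2_\theta$ be normal with identity covariance and means $(3,\theta)$ and $(-3,\theta)$. Give each ordered pair of lattice neighbors a probability proportional to $e^{-r\|\theta\|-r\|\theta'\|}$. The growth condition then implies the integrability required in Lemma \ref{lem:mix}.

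As $r\downarrow0$, the transition probabilities converge to $1/(2(d-1))$, uniformly in $\theta$. In this limit the density of $B^j_\theta$ with respect to $Q^j_\theta$ is
\[
1-\frac1{d-1}\sum_{s=1}^{d-1}e^{-\delta^2/2}\cosh(\delta Y_s),
\]
where the $Y_s$ are independent standard normal variables. It has mean zero and variance $(\cosh\delta^2-1)/(d-1)$. Hence \eqref{eq:harm} holds with $\xi=2\delta^2/\sqrt d$ for small $r>0$. So $N'\asymp\sqrt d/(\delta^2\log(d/\delta))$, and the assumption on $d$ gives $N'\ge\delta^{-2}$.

Consider an adjacent pair. By symmetry, assume that $\gamma\ge1/2$ and that $\theta_1'$ exceeds $\theta_1$ by $\delta$ in one coordinate. Take the event that the first coordinate of the observation is positive and that the moved coordinate lies below the midpoint. Its probability drops by at least $0.34\delta$ under the first component, and changes by at most $0.001\delta$ under the second. Since $|\gamma-\gamma'|\le\delta/800$, its probabilities under the two mixtures differ by at least $\delta/10$. For large $C_0$, counting this event shows that the pair is $(n,n^{-1/2})$-separable. Lemma \ref{lem:mix} gives $N>N'$. \qed

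\subsection{Proof of Theorem \ref{thm:tradeoff}}
With the stated $q$ and $n\le M$, we have $(Mn)^{1-q}\le\sqrt K$. The contamination factor in Theorem \ref{thm:main} is then at most $C\sqrt K\log^2M\le K$. Theorem \ref{thm:test}(a) gives $A^*\le21600\log M/\log K$.

For the lower bound, we may assume that $M$ is large and that $K$ is at most a small power of $M$, since otherwise $A^*\ge1$ suffices. Let $A$ have the property in the definition of $A^*$. Apply it to the model of Theorem \ref{thm:lower} with $k=\lceil K\rceil$, $n=\lceil Ck^2\rceil\le M$, and $\eps=k/n$. With $\lceil3An\rceil$ observations, one replacement is allowed and both errors are at most $e^{-3}<0.05$. So the pseudo-likelihood passes every separable pair with at most $3An$ observations. Theorem \ref{thm:lower} gives $A\ge c\log M/\log(k\log M)\ge c\log M/\log K$. \qed

\subsection{Proof of Theorem \ref{thm:needed}}
On a finite sample space, take point-mass contaminations and apply the law of large numbers. Consistency at $\eps$ then implies that $\Delta=\ell_a-\ell_b$ is nonconstant and that
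\begin{equation}\label{eq:cons}
(P_a-P_b)\Delta\ge\eps\osc(\Delta).
\end{equation}

(a) For $a\in\{0,\dots,m\}^{m^2}$, let $p_a(s,\pm)=(1\pm a_s/(2m))/(2m^2)$ on $\{1,\dots,m^2\}\times\{+,-\}$. For each $s_0$ and each integer $0\le t<m$, include the pair $(a,b)$ with $(a_{s_0},b_{s_0})=(m,0)$ and $(a_s,b_s)=(t+1,t)$ for $s\ne s_0$. Its total variation distance is at least $1/(4m)$, so counting a suitable event shows that it is $(Cm^2,1/(10m))$-separable.

For $\ell$ of the stated form, $\ell_a(s,+)-\ell_a(s,-)=F_s(a_s)$ for some functions $F_s$, and
\[
(P_a-P_b)\Delta=\frac1{4m^3}\sum_s(a_s-b_s)\,[F_s(a_s)-F_s(b_s)].
\]
Choose $s_0$ to maximize $R=|F_{s_0}(m)-F_{s_0}(0)|$. Summed over $t$, the terms with $s\ne s_0$ telescope, and the total is at most $2m^2R/(4m^3)$. So for some $t$ we have $(P_a-P_b)\Delta\le R/(2m^2)\le\osc(\Delta)/(2m^2)$. This is incompatible with consistency at $1/m^2$.

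(b) On $\{0,+,-\}$, let $p_m(0)=m\eps/2$ and $p_m(\pm)=\frac12-m\eps/4\pm2mK\eps$ for $0\le m\le6K$. Counting the symbol $-$ separates consecutive pairs at contamination $K\eps$. Counting the symbol $0$ separates the end pair with $C/(K\eps)$ observations.

For a function $\Delta$, put $u=\Delta(+)-\Delta(-)$ and $v=\Delta(0)-\frac12[\Delta(+)+\Delta(-)]$. For $\Delta=\ell_{m+1}-\ell_m$, inequality \eqref{eq:cons} gives $2Ku+v/2\ge|v|$, and hence $|v|\le4Ku$. By summation, the same bound holds for $\Delta=\ell_{6K}-\ell_0$. For this function,
\[
(P_{6K}-P_0)\Delta\le24K^2\eps u,\qquad\sd_{P_0}(\Delta)=u/2 .
\]
If $\ell$ passes the end pair, then $\Delta$ is nonconstant, so $u>0$. Lemma \ref{lem:pass} gives $N\ge c/(K^4\eps^2)\ge cn^2/K^2$. \qed

\end{document}
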